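# Graphs that no convolutional graph auto-encoder can reconstruct

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every graph can be recovered from the inner products of suitable node embeddings. A convolutional graph auto-encoder, however, only produces embeddings whose columns lie in the image of the diffusion matrix. Does this restriction matter if the latent dimension is unlimited? We answer in terms of the nullity $k$ of that matrix. If $k\le1$, a linear encoder always reconstructs the graph. For $k=2$ we give a graph on 48 nodes on which every convolutional encoder fails, whatever its depth, width, features and latent dimension. On nearly regular graphs, the optimal training loss is $\ln2-\frac1{2k}+O(k^{-2})$ in the worst case, where $\ln 2$ is the loss of the zero embedding. On our extremal graphs, an optimally trained auto-encoder has AUC $\frac12+O(k^{-1/3})$ on its own training data.

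## 1 Introduction

Graph auto-encoders (Kipf and Welling, 2016) embed the nodes of a graph with a graph convolutional network and predict an edge when two embeddings have positive inner product. Salha et al. (2020) observed that the network can often be replaced by a linear map $Z=\tilde AW$, where $\tilde A$ is the diffusion matrix. Klepper and von Luxburg (2022) gave an explanation: the solution space of this linear encoder contains that of every convolutional encoder. They further argued that it matches the training loss of an arbitrary encoder whenever the latent dimension is at most $\operatorname{rank}\tilde A$.

Their containment makes the linear solution space a common upper bound for a whole family of architectures. We ask whether this space always contains an embedding that decodes to the input graph, and how large the loss can be if it does not.

Earlier work on reconstruction concerns other restrictions. Seshadhri et al. (2020), Chanpuriya et al. (2020) and Lee et al. (2024) study what is possible in small latent dimension. Duan et al. (2024) exhibit failures caused by missing self-loops, directed edges, and symmetric nodes with equal features. All these obstacles disappear for undirected graphs with self-loops, one-hot features and large dimension. Wang and Zhang (2022) prove universality of linear spectral networks under genericity conditions, but their filter is learned. If $\tilde A$ is invertible, our question is trivial. For singular $\tilde A$ it is not, because the graph that imposes the linear constraints also supplies the target, and its own adjacency matrix satisfies those constraints up to scaling. We know of no earlier obstruction in this setting.

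**Contributions:** (1) We show that $\operatorname{rank}\tilde A\ge n-1$ guarantees exact reconstruction and that $\operatorname{rank}\tilde A\ge n-2$ does not. In particular, the comparison with arbitrary encoders fails for the cross-entropy loss. (2) We bound the optimal loss of every graph in terms of the nullity, with a sharp leading constant for nearly regular graphs. (3) We construct graphs on which minimizing the loss leads to training accuracy and AUC arbitrarily close to chance.

## 2 Preliminaries

Let $G$ be an undirected graph on $n$ nodes with adjacency matrix $A\in\{0,1\}^{n\times n}$ and self-loops $a_{ii}=1$. Let $D$ be the degree matrix, with extreme diagonal entries $D_{\min}$ and $D_{\max}$, and let $\tilde A=D^{-1/2}AD^{-1/2}$. The *nullity* of $G$ is $k=\dim\ker A=\dim\ker\tilde A$. We write $J=\mathbf 1\mathbf 1^{\mathsf T}$ and $S=2A-J$, so that $s_{ij}=\pm1$. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. Constants in $O(\cdot)$ are absolute.

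**Decoder and loss.** An embedding $Z\in\mathbb R^{n\times d}$ with rows $z_i$ is decoded to $\hat a_{ij}=\sigma(\langle z_i,z_j\rangle)$, where $\sigma$ is the sigmoid. It *reconstructs* $G$ if $\hat a_{ij}>\frac12$ exactly when $a_{ij}=1$. Its accuracy is the fraction of pairs decoded correctly. Its AUC is the probability that a random edge scores higher than a random non-edge, with ties counting one half. Its mean cross-entropy is
$$l_A(Z)=\frac1{n^2}\sum_{i,j}\ln\big(1+e^{-s_{ij}\langle z_i,z_j\rangle}\big).$$
Thus $l_A(0)=\ln2$. If all $s_{ij}\langle z_i,z_j\rangle$ are positive, then $l_A(tZ)\to0$ as $t\to\infty$.

**Encoders.** We call an encoder *convolutional* if its last layer has the form $Z=\tilde AHW$ for some hidden representation $H$. The standard example is $\tilde A\operatorname{relu}(\tilde AXW^{(0)})W^{(1)}$. As Klepper and von Luxburg observed, all such embeddings lie in
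$$\mathcal Z_{\rm lin}=\{\tilde AW: W\in\mathbb R^{n\times d},\ d\ge1\}.$$
Conversely, the relu encoder with $X=I$ and hidden width $2d$ produces all of them, since $\operatorname{relu}(x)-\operatorname{relu}(-x)=x$ and $\operatorname{Im}\tilde A^2=\operatorname{Im}\tilde A$. We define the optimal loss
$$L(G)=\inf\{l_A(Z):Z\in\mathcal Z_{\rm lin}\}.$$
The Gram matrices $ZZ^{\mathsf T}$ with $Z\in\mathcal Z_{\rm lin}$ are exactly the positive semidefinite matrices with image in $\operatorname{Im}\tilde A$. We call them *feasible*. Such matrices, with prescribed kernel and signs, are analogues of the stress matrices of tensegrities (Connelly, 1982).

The decoder alone is no obstacle. The following is an inner-product version of a bound of Maehara (1984).

**Lemma 1 (Unconstrained embeddings).** *If $G$ has a clique of $c\ge1$ nodes, there is $Z\in\mathbb R^{n\times(n-c+1)}$ with $s_{ij}\langle z_i,z_j\rangle>0$ for all $i,j$.*

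*Proof.* The matrix $S+nI$ is positive definite. Represent its restriction to the nodes outside the clique by a basis $(z_j)$ of $\mathbb R^{n-c}$. For each $i$ in the clique, solve $\langle z_i,z_j\rangle=s_{ij}$ for all these $j$. Append a coordinate that is a large constant on the clique and zero elsewhere. ∎

## 3 Two missing dimensions can prevent reconstruction, but one cannot

The simplest cause of singularity is a pair of equal rows of $A$. Our positive result allows any number of these, and one further linear dependence.

**Theorem 2 (Nullity one is harmless).** *Suppose that $A$ has $n^*$ distinct rows and $\operatorname{rank}A\ge n^*-1$. Then a linear encoder reconstructs $G$, and $L(G)=0$. This holds in particular if $k\le1$.*

*Proof.* It suffices to find $M\succeq0$ with $\operatorname{Im}M\subseteq\operatorname{Im}A$ and all $s_{ij}M_{ij}>0$, because $D^{-1/2}MD^{-1/2}$ is then feasible. Write $A=EA'E^{\mathsf T}$, where $E$ is the indicator matrix of the classes of equal rows. A solution $M'$ for $A'$ gives the solution $EM'E^{\mathsf T}$ for $A$. Hence we may assume $k\le1$. For $k=0$ take $M=S+nI$.

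Now let $\kappa$ span $\ker A$, and let $T$ be its support. Since $A$ is nonnegative with unit diagonal, $\kappa$ has entries of both signs. Call a pair $\{i,j\}\subseteq T$ *good* if $s_{ij}\kappa_i\kappa_j<0$.

We claim that the good pairs connect $T$. Otherwise $T$ splits into nonempty parts $T_1,T_2$ such that $i\in T_1$ and $j\in T_2$ are adjacent exactly when $\kappa_i\kappa_j>0$. Let $P_r$ and $N_r$ be the sums of $|\kappa_i|$ over the positive and the negative entries in $T_r$. If $i\in T_1$ has $\kappa_i>0$, its self-loop gives
$$0=(A\kappa)_i\ge\kappa_i-N_1+P_2.$$
So $P_1>0$ implies $N_1>P_2$. Likewise $N_1>0$ implies $P_1>N_2$, and both implications hold with the parts exchanged. As the parts are nonempty, all four numbers are positive. Then $N_1>P_2>N_1$, a contradiction.

It follows that
$$R=\sum_{\{i,j\}\text{ good}}\Big(\frac{e_i}{\kappa_i}-\frac{e_j}{\kappa_j}\Big)\Big(\frac{e_i}{\kappa_i}-\frac{e_j}{\kappa_j}\Big)^{\mathsf T}+\sum_{i\notin T}e_ie_i^{\mathsf T}$$
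is positive semidefinite with kernel $\mathbb R\kappa$. Its diagonal is positive and all $s_{ij}R_{ij}\ge0$.

To make the signs strict, we construct a symmetric $F$ with $F\kappa=0$ and $s_{ij}F_{ij}>0$ for $i\ne j$. For $i\notin T$, the numbers $s_{ij}\kappa_j$ with $j\in T$ take both signs. This follows from $(A\kappa)_i=0$ if $i$ has a neighbour in $T$, and from the signs of $\kappa$ otherwise. So we can choose $F_{ij}=F_{ji}$ of sign $s_{ij}$ with $\sum_{j\in T}F_{ij}\kappa_j=0$. Set all remaining entries to $s_{ij}$, and then adjust the diagonal on $T$ so that $F\kappa=0$. For large $\lambda$, the matrix $M=F+\lambda R$ has all the required properties. ∎

The next graph shows that the rank condition is best possible.

**Definition 3 (Clock graph).** For each hour $c\in\mathbb Z_{12}$ take a set $V_c$, with five nodes if $c$ is even and three nodes if $c$ is odd. Distinct nodes $i\in V_c$ and $j\in V_{c'}$ are adjacent if and only if $c-c'\in\{\pm1,\pm4,6\}$. Let $E_1$ be the set of the 180 edges with $c-c'=\pm1$, and $E_5$ the set of the 180 non-edges with $c-c'=\pm5$.

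**Theorem 4 (Nullity two can prevent reconstruction).** *The clock graph is connected, has 48 nodes and has nullity two. Every $Z\in\mathcal Z_{\rm lin}$ satisfies*
$$\sum_{\{i,j\}\in E_1}\langle z_i,z_j\rangle\le\sum_{\{i,j\}\in E_5}\langle z_i,z_j\rangle.\tag{1}$$
*Hence no convolutional encoder reconstructs it, and $L(G)\ge\frac5{16}\ln2$.*

*Proof.* The edges in $E_1$ connect the graph. The matrix $A$ fixes every vector with sum zero on each $V_c$. Put $\zeta=e^{\pi\mathrm i/6}$. The complex vectors that are constant on each $V_c$ split into six invariant planes, indexed by $r=0,\dots,5$. Plane $r$ consists of the vectors equal to $\alpha\zeta^{rc}$ for even $c$ and $\alpha'\zeta^{rc}$ for odd $c$. On $(\alpha,\alpha')$, the matrix $A$ acts as
$$\begin{pmatrix}1+5u&3v\\5v&1+3u\end{pmatrix},\qquad u=2\cos\tfrac{2\pi r}3+(-1)^r,\quad v=2\cos\tfrac{\pi r}6.$$
The six determinants are $100,0,-14,24,-14,0$, so the nullity is two. For $r=1$ we have $u=-2$ and $v=\sqrt3$. This gives the kernel vector $\alpha_c\zeta^c$, where $\alpha_c=1$ for even $c$ and $\alpha_c=\sqrt3$ for odd $c$.

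Let $f\in\operatorname{Im}A$ be real. Put $g_c=\alpha_c\sum_{i\in V_c}f_i$ and $\hat g(r)=\sum_cg_c\zeta^{rc}$. Orthogonality to the kernel gives $\hat g(\pm1)=0$. By Parseval's identity,
$$\sum_cg_c(g_{c+1}-g_{c+5})=\frac1{12}\sum_{r\in\mathbb Z_{12}}\Big(\cos\frac{\pi r}6-\cos\frac{5\pi r}6\Big)|\hat g(r)|^2=\frac{\sqrt3}6\big(|\hat g(1)|^2-|\hat g(5)|^2\big)\le0.$$
Apply this to each column of $D^{1/2}Z$ and add. The degrees are 22 at even hours and 20 at odd hours, and each pair in $E_1\cup E_5$ has one node of each kind. All inner products therefore carry the same factor $\sqrt{3\cdot22\cdot20}$, and (1) follows.

A reconstruction would make the left side of (1) positive and the right side nonpositive. Finally, sum $\ln(1+e^{-x})\ge\ln2-x/2$ over the 720 ordered pairs from $E_1\cup E_5$. By (1), $l_A(Z)\ge720\ln2/48^2=\frac5{16}\ln2$. ∎

**Robustness of the obstruction.** Inequality (1) rules out every decoding threshold. Each node lies in equally many pairs of $E_1$ and $E_5$, so (1) also says that the mean squared distance on $E_1$ is at least that on $E_5$. Thus neither an output bias nor a Euclidean distance decoder helps.

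**The comparison with arbitrary encoders.** The clock graph contains a triangle. By Lemma 1, unconstrained embeddings reach arbitrarily small loss in dimension $d=46=\operatorname{rank}\tilde A$, while linear encoders do not. So the conclusion of the "Minimal Loss" theorem of Klepper and von Luxburg fails for the cross-entropy. That theorem assumes invariance under $Z\mapsto RZ$ for orthogonal $R$, whereas the cross-entropy is invariant under $Z\mapsto ZR$. Their containment result, which we use, is unaffected.

## 4 The training loss at larger nullity

We now ask how close $L(G)$ can come to the trivial value $\ln2$. Small nullity always guarantees some improvement, independently of $n$.

**Theorem 5 (Guaranteed gain).** *There is an absolute constant $c_0>0$ such that every graph of nullity $k\ge1$ satisfies:*

1. $L(G)\le\ln2-\dfrac{D_{\min}}{D_{\max}}\cdot\dfrac1{2(k+1)}$.
2. $L(G)\le\ln2-c_0k^{-3}$.

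Intuitively, we make $S$ positive semidefinite by enlarging its diagonal, which costs nothing. Removing the kernel directions afterwards adds noise whose mean square is $k$ times that of the signal.

*Proof of Part 1.* Suppose that $B$ is symmetric, that $\langle S,B\rangle>0$, and that $B+\Theta$ is feasible for some nonnegative diagonal $\Theta$. Since $s_{ii}=1$, the loss of the scores $t(B+\Theta)$ is at most that of the scores $tB$. Using $\ln(1+e^{-x})\le\ln2-x/2+x^2/8$ and $t=2\langle S,B\rangle/\|B\|^2$, we get
$$L(G)\le\ln2-\frac{\langle S,B\rangle^2}{2n^2\|B\|^2}.\tag{2}$$

Put $\Gamma=D^{-1/4}$, $g=\Gamma\mathbf 1$, $\nu=\|g\|^2$, $A'=\Gamma A\Gamma$ and $S'=\Gamma S\Gamma=2A'-gg^{\mathsf T}$. Let $P$ be the orthogonal projection onto $\ker A'$. Put
$$\theta=\|(I-P)g\|^2/\nu,\qquad T=(I-P)S'(I-P).$$
Because $A$ is binary, $\|A'\|^2=g^{\mathsf T}A'g>0$. Hence $\theta>0$ and
$$\|T\|^2=4\|A'\|^2-4g^{\mathsf T}A'g+\theta^2\nu^2=\theta^2\nu^2.$$
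The matrix $B'=T/\theta-\nu P$ therefore satisfies
$$\langle S',B'\rangle=\theta\nu^2+(1-\theta)\nu^2=\nu^2,\qquad\|B'\|^2=(k+1)\nu^2.$$
Moreover, $B'+\nu I=T/\theta+\nu(I-P)$ is positive semidefinite with image in $\Gamma\operatorname{Im}A$. So for $B=\Gamma B'\Gamma$, the matrix $B+\nu\Gamma^2$ is feasible. We have $\langle S,B\rangle=\nu^2$, $\|B\|^2\le(k+1)\nu^2/D_{\min}$ and $\nu^2\ge n^2/D_{\max}$. Now apply (2). ∎

Part 2 is proved in Appendix A. Our main result shows that Part 1 is sharp, including the constant $\frac12$.

**Theorem 6 (Optimal training can be close to chance).** *For every $k\ge9$ there is a connected graph $G_k$ of nullity $k$, with $D_{\min}/D_{\max}\ge1-1/k$ and edge density $\frac12+O(1/k)$, such that:*

1. $L(G_k)=\ln2-\dfrac1{2k}+O(k^{-2})$.
2. *Every $Z\in\mathcal Z_{\rm lin}$ with $l_A(Z)\le L(G_k)+k^{-2}$ has accuracy and AUC $\frac12+O(k^{-1/3})$.*

The graph is almost complete bipartite. It contains a small part, the *anchor*, which cannot be reconstructed and uses only eight kernel dimensions. The other $k-8$ dimensions tie the rest of the graph to the anchor.

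We first build a weighted version. Call a symmetric rational matrix $\Sigma$ *admissible* if its entries lie in $[-1,1]$ and its diagonal entries lie in $(-1,1)$. Call a symmetric matrix $Y$ *compatible* with $\Sigma$ if its entries lie in $[-2,2]$ and $\Sigma_{ab}=\operatorname{sign}Y_{ab}$ whenever $Y_{ab}\ne0$. The next two lemmas are proved in Appendix A.

**Lemma 7 (Anchor).** *For every $m\ge1$ there are an admissible $\Sigma_0$ of nullity 8, a compatible $Y_0$ that is negative definite on $\operatorname{Im}\Sigma_0$, and an integer matrix $U$ with $U^{\mathsf T}\Sigma_0U=\mu I_m$ for some $\mu>0$.*

**Lemma 8 (From matrices to graphs).** *For every admissible $\Sigma$ there are positive integers $q,c$ with the following property. Given even integers $t_a\ge4$, one for each index $a$ of $\Sigma$, there is a connected graph consisting of classes $V_a^+,V_a^-$ of size $qt_a$ and at most $c$ extra nodes, such that:*

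1. *For signs $\rho,\rho'$, each node of $V_a^\rho$ is adjacent to exactly a fraction $(1+\rho\rho'\Sigma_{ab})/2$ of $V_b^{\rho'}$, counting self-loops.*
2. *All degrees are within $c$ of $n/2$.*
3. *$\ker A=\{\hat\kappa:\kappa\in\ker\Sigma\}$, where $\hat\kappa$ equals $\rho\kappa_a/(qt_a)$ on $V_a^\rho$ and zero on the extra nodes.*

*Proof of Theorem 6.* **The matrix.** Let $m=k-8$ and $N=2^m$. Let the rows of $H\in\{\pm1\}^{N\times m}$ list all sign vectors, so that $H^{\mathsf T}H=NI$ and $H^{\mathsf T}\mathbf 1=0$. For small rational $\varepsilon>0$, put $\delta=\mu\varepsilon^2N<1$ and
$$\Sigma=\begin{pmatrix}\Sigma_0&\varepsilon\Sigma_0UH^{\mathsf T}\\ \varepsilon HU^{\mathsf T}\Sigma_0&\delta I-J\end{pmatrix},\qquad \bar Y=\begin{pmatrix}Y_0&0\\0&HH^{\mathsf T}/m-J\end{pmatrix}.$$
We call the first group of indices the anchor and the second the *bulk*. The matrix $\Sigma$ is admissible for small $\varepsilon$. The matrix $\bar Y$ is compatible with it, since its bulk block has zero diagonal and entries in $[-2,0]$.

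Block elimination shows that $\Sigma$ is congruent to $\Sigma_0\oplus(\delta I-J-\delta HH^{\mathsf T}/N)$. The second summand has eigenvalue $0$ on $\operatorname{Im}H$, eigenvalue $\delta-N$ on $\mathbf 1$, and eigenvalue $\delta$ on the remaining directions. So $\Sigma$ has nullity $8+m=k$. Its kernel contains $(-\varepsilon NUv,Hv)$ for all $v\in\mathbb R^m$. Hence
$$(x,y)\in\operatorname{Im}\Sigma\quad\Longrightarrow\quad x\in\operatorname{Im}\Sigma_0\ \text{ and }\ H^{\mathsf T}y=\varepsilon NU^{\mathsf T}x.\tag{3}$$

**The graph.** Let $w$ be a large integer. By Lemma 7 we can choose $\varepsilon$ so small that
$$x^{\mathsf T}Y_0x+(w\varepsilon N)^2\|U^{\mathsf T}x\|^2\le0\qquad\text{for all }x\in\operatorname{Im}\Sigma_0.\tag{4}$$
Let $q,c$ be given by Lemma 8 and put $t=4wc$. Apply that lemma with $t_a=t$ on the anchor and $t_a=wt$ on the bulk. The resulting graph has nullity $k$. As $w\to\infty$, both the fraction of bulk nodes and $D_{\min}/D_{\max}$ tend to one.

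Define $Y_{ij}=\rho\rho'\bar Y_{ab}$ for $i\in V_a^\rho$ and $j\in V_b^{\rho'}$, and $Y_{ij}=0$ for pairs involving an extra node. Compatibility and Lemma 8(1) give $Y_{ij}=s_{ij}|Y_{ij}|$.

Let $f\in\operatorname{Im}A$. For each index $a$, take the mean of $f$ on $V_a^+$ minus its mean on $V_a^-$. By Lemma 8(3), these differences form a vector $(x,y)\in\operatorname{Im}\Sigma$. By (3) and (4),
$$\frac{f^{\mathsf T}Yf}{(qt)^2}=x^{\mathsf T}Y_0x+w^2\Big(\frac{\|H^{\mathsf T}y\|^2}m-(\mathbf 1^{\mathsf T}y)^2\Big)\le0.$$
Apply this to the columns of $D^{1/2}Z$. For every $Z\in\mathcal Z_{\rm lin}$ we obtain
$$\sum_{i,j}p_{ij}s_{ij}\langle z_i,z_j\rangle\le0,\qquad\text{where } p_{ij}=\frac{\sqrt{D_{ii}D_{jj}}}{2D_{\max}}|Y_{ij}|\in[0,1].\tag{5}$$

**The loss.** We use the standard duality between the logistic loss and the binary entropy $\mathrm h$, namely
$$\ln(1+e^{-x})=\mathrm h(p)+\mathrm{KL}\big(p\,\|\,\sigma(-x)\big)-px.$$
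Put $\eta_{ij}=\sigma(-s_{ij}\langle z_i,z_j\rangle)$. By (5) and Pinsker's inequality,
$$l_A(Z)\ge\frac1{n^2}\sum_{i,j}\mathrm h(p_{ij})+\frac2{n^2}\sum_{i,j}(\eta_{ij}-p_{ij})^2.\tag{6}$$

For bulk nodes $i,j$, let $\xi_{ij}$ be the inner product of their rows of $H$, divided by $m$. Then $|Y_{ij}|=1-\xi_{ij}$. For a uniformly random bulk pair, $\xi$ is the mean of $m$ independent uniform signs, so $\mathbb E\xi^2=1/m$ and $\mathbb E\xi^4\le3/m^2$. For $|\xi|\le1$ we have
$$\mathrm h\Big(\frac{1-\xi}2\Big)=\ln2-\sum_{r\ge1}\frac{\xi^{2r}}{2r(2r-1)}\ge\ln2-\frac{\xi^2}2-\frac{\xi^4}5.$$
By continuity of $\mathrm h$, we can fix $w$ so large that the first term of (6) is at least $\ln2-\frac1{2m}-\frac1{m^2}$, and that the bulk fraction and $D_{\min}/D_{\max}$ are at least $1-1/k$. This defines $G_k$. Since $m=k-8$, inequality (6) gives the lower bound in Part 1. Theorem 5(1) gives the matching upper bound.

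**Accuracy and AUC.** Suppose $l_A(Z)\le L(G_k)+k^{-2}$. Because the two bounds match, the second term of (6) is $O(k^{-2})$. On bulk pairs, $|p_{ij}-(1-\xi_{ij})/2|\le1/k$. Also $\hat a_{ij}-\frac12=s_{ij}(\frac12-\eta_{ij})$. By Markov's inequality, all but an $O(k^{-1/3})$ fraction of the pairs are bulk pairs with
$$\Big|\hat a_{ij}-\frac{1+s_{ij}\xi_{ij}}2\Big|\le k^{-5/6}.\tag{7}$$

By Lemma 8(1), exactly half of the pairs between $V_a^+\cup V_a^-$ and $V_b^+\cup V_b^-$ are edges. So for a random bulk pair, $s_{ij}$ is a uniform sign independent of $\xi_{ij}$. This also gives the stated edge density.

Let $\xi'$ be an independent copy of $\xi$. Both $\xi$ and $\xi+\xi'$ are symmetric, with atoms of mass $O(m^{-1/2})$ at spacing $2/m$. Each therefore lies within $4k^{-5/6}$ of zero with probability $O(k^{-1/3})$. By (7), outside events of probability $O(k^{-1/3})$, a random pair is decoded correctly exactly when $\xi>0$, and a random edge beats a random non-edge exactly when $\xi+\xi'>0$. Both events have probability $\frac12+O(k^{-1/3})$. ∎

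**Scope of the result.** Part 2 concerns embeddings that nearly minimize the loss. Other embeddings in $\mathcal Z_{\rm lin}$ can have high AUC, because some $n-k$ of the nodes can be placed freely. The graphs $G_k$ are very large worst-case examples, and we make no claim about typical data. We do not know whether the degree ratio can be removed from Theorem 5(1). Over all graphs of nullity $k$, our results place the infimum of $\ln2-L(G)$ between $c_0k^{-3}$ and $\frac1{2k}+O(k^{-2})$.

## 5 Conclusion

The last multiplication by $\tilde A$ restricts a graph auto-encoder in a way that depth, width, features and latent dimension cannot compensate. It first prevents reconstruction at nullity two, and at large nullity it can reduce the optimally trained model to nearly random guessing. A small change removes the obstruction: give the self-loops weight $\frac32$ in the diffusion matrix. Since $\det(2A+I)$ is odd, $A+\frac12I$ is invertible for every graph, and the linear encoder then reaches the embedding of Lemma 1.

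## Appendix A Proofs

**Proof of Theorem 5, Part 2.** We cap the weights of the low-degree nodes. Put $\Delta=\sqrt nD^{-1/2}$ and $\tau=400k$. Let $\Lambda$ be diagonal with $\Lambda_{ii}=\min(\Delta_{ii},\tau)$, so that $I\preceq\Lambda\preceq\tau I$. Let the columns of $K$ be a basis of $\ker\tilde A$ with $K^{\mathsf T}\Lambda K=I$. Then $K$ has operator norm at most one. Define
$$C=\Lambda K,\qquad\Pi=I-CK^{\mathsf T},\qquad B=\Pi S\Pi^{\mathsf T}-5nCC^{\mathsf T}.$$
We have $K^{\mathsf T}\Pi=0$ and $\Pi\Lambda\Pi^{\mathsf T}=\Lambda-CC^{\mathsf T}$. Hence $B+5n\Lambda=\Pi(S+5n\Lambda)\Pi^{\mathsf T}$ is feasible.

Write $C=\Delta K-\Delta K'$ with $K'=(I-\Delta^{-1}\Lambda)K$. Row $i$ of $K'$ is no longer than row $i$ of $K$, and it vanishes unless $\Lambda_{ii}=\tau$. So $\|K'\|^2\le k/\tau=1/400$. We have $A\Delta K=0$. Since $\tilde A$ has operator norm one, $A\Delta=\sqrt nD^{1/2}\tilde A$ and $\Delta A\Delta=n\tilde A$ have operator norm at most $n$. Therefore
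$$\|AC\|\le\frac n{20},\qquad\|C^{\mathsf T}AC\|\le\frac n{400},\qquad\operatorname{Tr}(C^{\mathsf T}AC)\le\frac n{400}.$$
With $b=C^{\mathsf T}\mathbf 1$, we obtain
$$\|\Pi^{\mathsf T}A\Pi-A\|\le\frac n{10}+\frac n{400},\qquad\|\Pi^{\mathsf T}J\Pi-J\|\le2\sqrt n\|b\|+\|b\|^2\le\frac n4+5\|b\|^2.$$
As $\|S\|=n$, it follows that
$$\langle S,B\rangle=\langle\Pi^{\mathsf T}S\Pi,S\rangle-10n\operatorname{Tr}(C^{\mathsf T}AC)+5n\|b\|^2\ge(1-0.205-0.25-0.025)\,n^2\ge\frac{n^2}2.$$
Finally, $\Lambda^{-1/2}\Pi\Lambda^{1/2}$ is an orthogonal projection and $\Lambda^{-1/2}C$ has orthonormal columns. So $\Pi$ and $C$ have operator norm at most $\sqrt\tau$, and $\|B\|\le\tau n+5n\tau\sqrt k\le2400\,nk^{3/2}$. Now apply (2). ∎

**Proof of Lemma 7.** Let $r=2m$. Choose a rational $\alpha\in(0,1)$ with $\gamma:=r(1-\alpha^2)\le\frac12$. Let $E$ be the real vector space generated by $u,e_1,e_2,e_3,g_1,\dots,g_r$ subject to $\sum e_i=\sum g_j=0$. It has dimension $r+2$. Let $\bar E$ be a second copy. Define a symmetric bilinear form $\beta$ on $E\oplus\bar E$ by
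$$\beta(u,u)=1,\qquad\beta(e_i,e_j)=\tfrac12-\tfrac32\delta_{ij},\qquad\beta(g_i,g_j)=-\gamma\big(\delta_{ij}-\tfrac1r\big)$$
in each copy, and by $\beta(g_i,\bar g_j)=2\gamma(\delta_{ij}-\frac1r)$. All other products of generators are zero. The form respects the relations. It is nondegenerate because $\left(\begin{smallmatrix}-1&2\\2&-1\end{smallmatrix}\right)$ is invertible.

Let $\Sigma_0$ be the Gram matrix under $\beta$ of the vectors
$$x_i=\tfrac{11}{10}e_i+\tfrac12u,\qquad x_i'=e_i+\tfrac15u\quad(i\le3),\qquad v_j=\alpha u+g_j\quad(j\le r)$$
and their copies. These $2(r+6)$ vectors span a space of dimension $2(r+2)$, so $\Sigma_0$ has nullity 8. Within one copy, for $i\ne j$,
$$\beta(x_i,x_i')=-1,\qquad\beta(x_i,x_i)=\beta(x_i',x_i')=-0.96,$$
$$\beta(x_i,x_j)=0.855,\qquad\beta(x_i,x_j')=0.65,\qquad\beta(x_i',x_j')=0.54.$$
For all $i,j$ we have $\beta(v_i,v_j)=1-\gamma\delta_{ij}$, $\beta(x_i,v_j)=\alpha/2$ and $\beta(x_i',v_j)=\alpha/5$. Products between the two copies have absolute value less than $2\gamma\le1$. Thus $\Sigma_0$ is admissible.

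The $m$ vectors $v_{2j-1}-v_{2j}+\bar v_{2j-1}-\bar v_{2j}$ are $\beta$-orthogonal, and each has square $-2\gamma-2\gamma+8\gamma=4\gamma$. Their coefficient vectors form $U$, with $\mu=4\gamma$.

An element of $\operatorname{Im}\Sigma_0$ lists the values of a linear functional $\varphi$ on our vectors. In each copy,
$$\frac1{r^2}\sum_{i\ne j}\varphi(v_i)\varphi(v_j)-4\sum_i\varphi(x_i)\varphi(x_i')=\Big(\frac{r-1}r\alpha^2-\frac65\Big)\varphi(u)^2-\frac{22}5\sum_i\varphi(e_i)^2-\frac1{r^2}\sum_j\varphi(g_j)^2.$$
The right side is negative unless $\varphi$ vanishes on that copy. Let $Y_0$ be the symmetric matrix of the left side, summed over both copies. Its nonzero entries are $r^{-2}$ at the pairs $(v_i,v_j)$ with $i\neq j$ and $-2$ at the pairs $(x_i,x_i')$. So it is compatible with $\Sigma_0$. ∎

**Proof of Lemma 8.** Let $\Sigma$ have $\ell$ rows. We first realize the densities, then make the nullity bounded, and finally remove the unwanted kernel vectors.

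*Densities.* Choose $q$ such that all numbers $q(1\pm\Sigma_{ab})/2$ are even integers. Then $q$ is even and at least 4. For each even $j\in[0,q]$, choose a set $T_j=-T_j\subseteq\mathbb Z_q$ of size $j$. For $0<j<q$, let it consist of $0$, $q/2$ and pairs $\pm x$ other than $\pm1$.

Divide each class $V_a^\rho$ into $q$ cells of size $t_a$, indexed by $\mathbb Z_q$. Join cell $x$ of $V_a^\rho$ completely to cell $y$ of $V_b^{\rho'}$ when $x-y\in T_j$, where $j=q(1+\rho\rho'\Sigma_{ab})/2$. This gives a symmetric binary matrix with unit diagonal. It has property 1 and rank at most $2q\ell$.

*Bounded nullity.* In each class, cells $2i$ and $2i+1$ are cliques with no edges between them. For each $i=0,\dots,q/2-1$, take a cycle through their $2t_a$ nodes that alternately visits two nodes of one cell and two of the other. Delete the cycle's pairs within a cell from the graph, and insert its pairs between the cells. Every node loses one neighbour and gains one in its own class, so property 1 persists.

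The change in the matrix is a direct sum of $q\ell$ signed cycles covering all nodes. Each has nullity at most two, because two consecutive entries determine a kernel vector. The new adjacency matrix differs from this direct sum by a matrix of rank at most $2q\ell$, so its nullity is at most $c:=4q\ell$.

The graph now has $n_0\ge8q\ell$ nodes, all of degree $n_0/2$. If it were disconnected, it would consist of two cliques and have rank two. Since its rank is at least $n_0-c>2$, it is connected.

*Exact kernel.* For any vector $\kappa$, property 1 shows that $A\hat\kappa$ equals $\rho(\Sigma\kappa)_a$ on $V_a^\rho$. So $\mathcal K=\{\hat\kappa:\kappa\in\ker\Sigma\}$ lies in $\ker A$. We add nodes one at a time, maintaining that $\mathcal K\subseteq\ker A$ and that all kernel vectors vanish on the added nodes.

Let $x\in\ker A\setminus\mathcal K$. There are $a$, $i\in V_a^+$ and $j\in V_a^-$ with $x_i+x_j\ne0$, since otherwise $x=\hat\kappa$ with $\Sigma\kappa=0$. Let $T$ consist of half of every class, avoiding $i$ and $j$. The indicator vectors of $T$ and $T\cup\{i,j\}$ are both orthogonal to $\mathcal K$, and at least one of them, say $v$, has $v^{\mathsf T}x\ne0$.

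Add a node with a self-loop whose other neighbours are given by $v$. A kernel vector $(y,\lambda)$ of the enlarged matrix satisfies $Ay+\lambda v=0$. Multiplying by $x^{\mathsf T}$ gives $\lambda=0$. So the new kernel is $\{(y,0):y\in\ker A,\ v^{\mathsf T}y=0\}$, which contains $\mathcal K$ and has one dimension fewer.

After at most $c$ steps we have property 3, and the graph remains connected. All degrees lie in $[n_0/2,\,n_0/2+c]$ and $n_0\le n\le n_0+c$, which gives property 2. ∎
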